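# Polynomial Bounds for VC Dimension of Quantified Formulas and Sigmoidal Networks with Optimization Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method for carrying bounds on VC dimension and Betti numbers through quantifiers without eliminating them. For first-order formulas with exponentiation, or with any Pfaffian functions, and any fixed number of quantifier blocks, we prove that the VC dimension is polynomial in the size of the formula and at most quadratic in the number of parameters. The sets defined have singly exponential Betti numbers. As an application, sigmoidal networks whose nodes solve nonconvex optimization problems, nested to any fixed depth, have polynomial VC dimension.

# Introduction

Every formula in an o-minimal structure has finite VC dimension [L92]. Karpinski and Macintyre [KM95] observed that the proof gives no usable estimate, and supplied one for *quantifier-free* formulas. Their polynomial bound for sigmoidal networks is a special case. This leaves the question:

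Is there also a polynomial bound for formulas with quantifiers?

Quantifiers appear as soon as a hypothesis involves an optimum, a best response, or the outcome of training. For polynomial terms and a fixed number of quantifier blocks, Goldberg and Jerrum [GJ95] obtained such a bound from quantifier elimination. With exponentiation, quantifier elimination fails.

We show that the answer is yes. Consider a formula with $\ell$ parameters and $a$ blocks of $n_1,\dots,n_a$ quantified variables, ranging over all of $\mathbf R$. Let its matrix be any Boolean combination of sign conditions on $s$ Pfaffian functions of degree $d$ with a chain of length $q$ (for instance, $q$ exponentials). Put
$$N=(\ell+1)(n_1+1)\cdots(n_a+1),\qquad N'=N/(n_a+1).$$
Then the VC dimension is
$$O\big((qN')^2+(N+qN')\log(sdN)\big),$$
and so is the logarithm of the sum of the Betti numbers of each subset of $\mathbf R^\ell$ that the formula defines (Theorem 11). For fixed $a$ the term $N$ is necessary (Theorem 12). The square comes from Khovanskii's theorem, as in [KM95], and we do not improve it. The result is an instance of a bound for all o-minimal structures with smooth primitives (Theorem 8). The proof does not assume o-minimality, and it yields Wilkie's theorem [W96], [W99] along the way.

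The closest earlier results concern Betti numbers of Pfaffian sets with all variables confined to a cube. Gabrielov, Vorobjov and Zell [GVZ04] allow any number of blocks, but need the matrix to be open or closed. Gabrielov and Vorobjov [GV09] allow any matrix, with one block. A bound for any number of blocks was claimed in the thesis [C12]. Mansfield and Vorobjov [MV26] report a gap in that proof and settle the case of two blocks, using a Łojasiewicz inequality that is unavailable for unrestricted exponentiation.

For unrestricted exponentiation and general formulas, Berarducci and Servi [BS04] give recursive bounds on numbers of components. The sharp o-minimality theorem of [BCN26] gives bounds polynomial in the degree when the format, which includes the number of variables, is fixed. In learning theory, [FMNRS26] treats existential formulas with exponentiation, and [LNN26] treats alternating quantifiers over polynomials.

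The proof has two parts. First we bound the topology of functions built by alternately maximizing and minimizing over cubes. This adapts the fibre products and duality of [GVZ04], the joins of Basu and Zell [BZ10], and the counting of Warren [W68]. Then we use the resulting VC bounds to show that such functions separate the compact subsets of *any* definable set from those of its complement. That step rests on Matoušek's theorem [M04]. It was suggested by the honest definitions of Chernikov and Simon [CS15] and by the unions of compact approximations in [GV09].

## 1 Model-theoretic and Topological Preliminaries

Let $M$ be an expansion of the ordered field $\mathbf R$ by total $C^\infty$ functions. Terms may contain real constants. We study formulas
$$\Phi(\bar v,\tilde y):\qquad Q_1z_1\cdots Q_az_a\ \Psi(\bar v,\tilde y,z_1,\dots,z_a).\tag{1}$$
Here $\bar v\in\mathbf R^k$ is the input, $\tilde y\in\mathbf R^\ell$ is the parameter, $z_i\in\mathbf R^{n_i}$, and the $Q_i\in\{\exists,\forall\}$ alternate. The matrix $\Psi$ is a Boolean combination of conditions $\tau_j>0$ and $\tau_j=0$, for terms $\tau=(\tau_1,\dots,\tau_s)$. We take $\ell,a,s,n_i\ge1$.

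Each value of $\tilde y$ defines a subset of $\mathbf R^k$, and $\mathcal C_\Phi$ is the family of these subsets. Its VC dimension is the largest size of a finite set all of whose subsets are cut out by $\mathcal C_\Phi$. For $\bar\alpha\in\mathbf R^k$ put
$$X_{\bar\alpha}=\{\tilde y\in\mathbf R^\ell: M\models\Phi(\bar\alpha,\tilde y)\}.$$
Every definable set has this form.

Put $N_i=(\ell+1)(n_1+1)\cdots(n_i+1)$, so that $N=N_a$ and $N'=N_{a-1}$. Note that $N_0\ge2$, $N_{i+1}\ge2N_i$ and $N_i>\ell+n_1+\dots+n_i$. Logarithms are to base 2. Homology and cohomology have coefficients in $\mathbf Z/2$, so our bounds also hold for rational Betti numbers.

Recall that $M$ is *o-minimal* if every definable subset of $\mathbf R$ is a finite union of points and intervals. We need two known results.

**Theorem 1.** If $X\subseteq\mathbf R^m$ is definable in an o-minimal structure, there are $K\subseteq X\subseteq U$, with $K$ homeomorphic to a finite polyhedron and $U$ open, such that $H_*(K)\to H_*(X)$ is bijective and $H_*(K)\to H_*(U)$ is injective.

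*Proof.* Identify $\mathbf R^m$ with an open cube. Triangulate the closed cube so that $X$ is a union of open simplices [D98, Ch. 8], and subdivide barycentrically. Let $K$ be the subcomplex spanned by the vertices lying in $X$, and $U'$ the union of their open stars. Then $K\subseteq X\subseteq U'$. Shrinking the barycentric coordinates at the other vertices to 0 deforms both $X$ and $U'$ onto $K$. Let $U$ be the part of $U'$ in the open cube. $\square$

**Theorem 2** (Matoušek [M04], the $(p,k)$-theorem with $p=k$). Let $\mathcal E$ be a family of sets, any $v$ of which have $O(v^m)$ nonempty cells in their Venn diagram. Suppose that any $m+1$ or fewer members have a common point. Then there is an integer $p$ such that, for every finite subfamily, some set of $p$ points meets all its members.

For a locally compact metrizable space $Y$, let $b^p(Y)$ be the dimension of its $p$th Čech cohomology group with compact supports, and let $b(Y)=\sum_pb^p(Y)$. For finite polyhedra these are the usual Betti numbers. We use the following standard facts [B97], which need no tameness.

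* **(H1)** For $Y'$ closed in $Y$, a long exact sequence relates $Y\setminus Y'$, $Y$ and $Y'$. So each of $b(Y\setminus Y')$, $b(Y)$, $b(Y')$ is at most the sum of the other two. Also $b(Y\times\mathbf R^p)=b(Y)$.
* **(H2)** (Mayer–Vietoris.) For compact sets, $b(Y_1\cup Y_2)\le b(Y_1)+b(Y_2)+b(Y_1\cap Y_2)$, and
$$b\Big(\bigcap_jY_j\Big)\le\sum_{J\ne\emptyset}b\Big(\bigcup_{j\in J}Y_j\Big),\qquad b^p\Big(\bigcup_jY_j\Big)\le\sum_{1\le|I|\le p+1}b\Big(\bigcap_{j\in I}Y_j\Big).$$
* **(H3)** (Continuity.) Let compact sets $Y_\varepsilon$ decrease to $Y$. If each inclusion $Y\to Y_\varepsilon$ factors through a compact space $Y'$ with $b(Y')\le c$, then $b(Y)\le c$.
* **(H4)** Let $K\subseteq Y\subseteq U$, with $K$ a finite polyhedron, $Y$ compact and $U$ a manifold. Then $H_*(K)\to H_*(U)$ has rank at most $b(Y)$, because its dual factors through the cohomology of $Y$.
* **(H5)** (Poincaré duality.) For a $D$-manifold $U$ without boundary, $b^p(U)=\dim H_{D-p}(U)$. By (H4), if every compact subset of $U$ lies in a compact $Y\subseteq U$ with $b(Y)\le c$, then $b(U)\le c$.

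## 2 The Main Result

**2.1** We first isolate the quantifier-free information that we need. Consider the functions
$$P(x,\tau(A_1x),\dots,\tau(A_tx)),$$
where $x$ consists of at most $D$ variables, the $A_i$ are affine maps, and $P$ is a polynomial of degree at most 4. Let $B(t,D)\ge1$ be the least bound for the number of nondegenerate critical points of such a function, and put
$$B=B(2N',4N),\qquad \Gamma=(9sN^3)^{2N}B.$$

*Until the end of 2.5 we assume that $B(t,D)$ is finite for all $t,D$ and every tuple of terms of $M$.* This holds if $M$ is o-minimal, since nondegenerate critical points are isolated and form a definable family. In 2.6 we verify it directly for Pfaffian functions.

**2.2** We define classes of continuous functions, in any number of variables. Let $\mathcal G_a(w)$ consist of the functions built by $\max$ and $\min$ from at most $4sw$ functions $c\pm\tau_j(Ax)$, involving at most $w$ different affine maps $A$. This class is closed under negation.

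Put $r_a=1$, and $r_i=N$ for $i<a$. For $i=a-1,\dots,0$, let $\mathcal G_i(w)$ consist of the functions
$$g(x)=\max_{1\le j\le w}\ \max_{z\in[-1,1]^{n_{i+1}}}\big(-h_j(x,z)\big),\qquad h_j\in\mathcal G_{i+1}(r_{i+1}).\tag{2}$$
Each $\mathcal G_i(w)$ increases with $w$ and is closed under affine substitutions and adding constants. The maximum of $t$ of its members lies in $\mathcal G_i(tw)$.

To avoid boundaries we work on the torus
$$\mathbf T^D=\{(u,u')\in\mathbf R^{2D}:u_j^2+u_j'^2=1\text{ for all }j\},$$
which has $b(\mathbf T^D)=2^D$. A function on $\mathbf R^D$ is regarded as a function on $\mathbf T^D$ through the projection onto $u\in[-1,1]^D$. In 2.3, sets such as $\{g\ge0\}$ are subsets of a torus.

**2.3** We now bound the Betti numbers of these sets, starting from the innermost level.

**Lemma 3.** If $f\in\mathcal G_a(t)$ has $D$ variables, then $b(\{f\ge0\})\le(8st+1)^DB(t,2D)$.

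*Proof.* Let $f$ be built from $\varphi_1,\dots,\varphi_p$, where $p\le4st$, and let $\varepsilon>0$. A smooth image of $\mathbf T^D$ in $\mathbf R^{D+1}$ has measure zero. So we can choose $\varepsilon_j\in(0,\varepsilon)$ such that no $D+1$ of the sets $V_j=\{\varphi_j+\varepsilon_j=0\}$ meet. Replacing each $\varphi_j$ by $\varphi_j+\varepsilon_j$ gives a function $f'$ with $f\le f'\le f+\varepsilon$. By (H3) it suffices to bound $b(\{f'\ge0\})$.

Put $V_J=\bigcap_{j\in J}V_j$, with $V_\emptyset=\mathbf T^D$, and $V_J^\circ=V_J\setminus\bigcup_{j\notin J}V_j$. The set $\{f'\ge0\}$ meets $V_J^\circ$ in an open and closed subset. Filter it by the number of $V_j$ that contain a point. Then (H1) gives $b(\{f'\ge0\})\le\sum_Jb(V_J^\circ)$. Removing the $V_j$ one at a time gives $b(V_J^\circ)\le\sum_{I\supseteq J}b(V_I)$. Hence
$$b(\{f'\ge0\})\le\sum_{|I|\le D}2^{|I|}b(V_I)\le(2p+1)^D\max_Ib(V_I).$$

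We bound $b(V_I)$ in the manner of Milnor [M64]. It is the zero set in $\mathbf R^{2D}$ of
$$\rho=\sum_{j\in I}(\varphi_j+\varepsilon_j)^2+\sum_{j\le D}(u_j^2+u_j'^2-1)^2.$$
Given $\lambda>0$, Sard's theorem provides $x_0$ with $|x_0|\le1$ such that the proper function $\psi(x)=\lambda\rho(x)+|x-x_0|^2$ is a Morse function. Put $R=\sqrt D+1$ and take a regular value $c\in[R^2,R^2+1]$. The Morse inequalities give $b(\{\psi\le c\})\le B(t,2D)$. Moreover
$$V_I\subseteq\{\psi\le c\}\subseteq\{x:\rho(x)\le(R^2+1)/\lambda,\ |x|\le R+2\}.$$
The last set decreases to $V_I$ as $\lambda\to\infty$, so (H3) gives $b(V_I)\le B(t,2D)$. $\square$

The next lemma removes one maximum. Its cost depends only on the number of variables that occur in $g$, and not on the ambient dimension.

**Lemma 4.** Let $i<a$ and $n=n_{i+1}$. Let $g\in\mathcal G_i(w)$ involve only $m$ of the $D$ variables, and let $W\subseteq\mathbf T^D$ be compact. Then
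$$b(W\cap\{g\ge0\})\le(w+1)^{m+1}\sup_h\,b\big((W\times\mathbf T^{(m+1)n})\cap\{h\le0\}\big),$$
where $h$ ranges over the members of $\mathcal G_{i+1}((m+1)r_{i+1})$ that involve only those $m$ variables and the $(m+1)n$ new ones.

*Proof.* Write $g$ as in (2). For $p\in W$ let $x(p)\in\mathbf T^m$ be its relevant coordinates. Put $E=\mathbf T^n\times\{1,\dots,w\}$, and $H(x,e)=h_j(x,z)$ for $e=(z,j)$. Thus $g(x)=-\min_eH(x,e)$.

The join of $m+1$ copies of $E$ is the compact space of formal sums $\sum_{\nu=0}^m\lambda_\nu e_\nu$, where $\lambda_\nu\ge0$, $\sum\lambda_\nu=1$, and $e_\nu$ is ignored if $\lambda_\nu=0$. Fix $\varepsilon>0$ and let
$$Y=\Big\{\Big(p,\sum\lambda_\nu e_\nu\Big):p\in W,\ H(x(p),e_\nu)\le\varepsilon\text{ whenever }\lambda_\nu>0\Big\}.$$
This space is compact, and it projects into $W\cap\{g\ge-\varepsilon\}$.

The projection has a section over $W\cap\{g\ge0\}$. To see this, take a barycentrically subdivided triangulation of $\mathbf T^m$ so fine that every $H(\cdot,e)$ varies by at most $\varepsilon$ on each open star. Its vertices have colours $0,\dots,m$, and no colour is repeated in a simplex. To each vertex whose open star meets $\{g\ge0\}$, assign an $e$ with $H(\cdot,e)\le\varepsilon$ on that star. Send $p$ to $(p,\sum\lambda_\nu e_\nu)$, where $\lambda_\nu$ is the barycentric coordinate of $x(p)$ at the vertex of colour $\nu$, and $e_\nu$ is assigned to that vertex. This map is continuous. By (H3) it now suffices to bound $b(Y)$.

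Filter $Y$ by the size of $I=\{\nu:\lambda_\nu>0\}$. The part with a given $I$ is the product of an open simplex with a disjoint union of $w^{|I|}$ sets
$$\{(p,(z_\nu)_{\nu\in I}):p\in W,\ \max_{\nu\in I}h_{j_\nu}(x(p),z_\nu)-\varepsilon\le0\}.$$
Adding the unused variables $z_\nu$ does not decrease $b$, and gives a set as in the statement. Apply (H1) and $\sum_Iw^{|I|}\le(w+1)^{m+1}$. $\square$

For continuous $g,g'$ on $\mathbf T^D$, put
$$\gamma(g,g')=\sup\ b(\{\pm g\ge c\}\cap\{\pm g'\ge c'\}),$$
the supremum being over all four choices of signs and all real $c,c'$. Either condition becomes vacuous when its constant is very negative. In particular $\gamma(g,g')\ge2^D$.

**Lemma 5.** Let $\gamma_i(m,w)$ be the supremum of $\gamma(g,g')$ over $g,g'\in\mathcal G_i(w)$ in $m$ variables. Then $\gamma_i(m,w)$ is finite, and $\gamma_0(\ell,N^2)\le\Gamma$.

*Proof.* Let $g$ be as in Lemma 4, and let $g'$ be any continuous function on $\mathbf T^D$. We claim that
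$$\gamma(g,g')\le4(w+1)^{m+1}\sup_h\gamma(h,g'),\tag{3}$$
with $h$ as in that lemma. Write $4C$ for the right side, so that $C\ge2^D$, and let $f=\pm g'$. Lemma 4 gives $b(\{g\ge c\}\cap\{f\ge c'\})\le C$ for all $c,c'$.

The remaining sets have the form $\{g\le c\}\cap\{f\le c'\}$. Every compact subset of the complement $U$ of such a set lies in some
$$\{g\ge c+\varepsilon\}\cup\{f\ge c'+\varepsilon\}\subseteq U.$$
By (H2) this union has $b\le3C$. So $b(U)\le3C$ by (H5), and the original set has $b\le2^D+3C$ by (H1). This proves (3).

Apply (3) until the first function is at level $a$. Then do the same for the second, which still involves only its original variables. At the end, each set in the definition of $\gamma$ is $\{f\ge0\}$ for a single function $f$ of level $a$, and Lemma 3 applies. This proves finiteness.

Now start from $i=0$, $m=\ell$, $w=N^2$. One step replaces $m+1$ by $(m+1)(n_{i+1}+1)$, so at level $i$ the function involves $N_i-1$ variables. It lies in $\mathcal G_i(N^2)$ for $i<a$, and in $\mathcal G_a(N')$ at the end. We have $\sum_{i<a}N_i\le N-2$ and $4^a\le N^2$. So for each of the two functions, the factors in (3) multiply to at most $(N^2+1)^N$.

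Lemma 3 is then used with $t=2N'\le N$ and $D\le2N$. Since $N\ge4$,
$$\gamma_0(\ell,N^2)\le\big((N^2+1)(8sN+1)\big)^{2N}B\le\Gamma.\qquad\square$$

**2.4** We next count sign patterns, and use the count to pass from the classes $\mathcal G_i$ to arbitrary formulas.

**Lemma 6.** Let $g_1,\dots,g_v\in\mathcal G_i(w)$ have $m$ variables. As $x$ ranges over $\mathbf R^m$, the number of different sets $\{j:g_j(x)>0\}$ is at most
$$2^m\gamma_i(m,mw)\sum_{e=0}^m\binom ve.$$

*Proof.* Choose one point for each set. After rescaling, these points lie in $[-1,1]^m$. After subtracting a small positive constant from the $g_j$, no $g_j$ vanishes at any of them, and the sets are unchanged. The points then lift to different components of $\mathbf T^m\setminus Z$, where $Z=\bigcup_j\{g_j=0\}$.

Put $Z_I=\bigcap_{j\in I}\{g_j=0\}$. By (H5), (H1) and (H2), the number of components is
$$b^m(\mathbf T^m\setminus Z)\le1+b^{m-1}(Z)\le1+\sum_{1\le|I|\le m}b(Z_I).$$
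Put $g_J=\max_{j\in J}g_j$. Then $Z_I$ is the intersection of the sets $\{g_j\ge0\}\cap\{g_I\le0\}$ for $j\in I$. By (H2),
$$b(Z_I)\le\sum_{\emptyset\ne J\subseteq I}b(\{g_J\ge0\}\cap\{g_I\le0\})\le2^m\gamma_i(m,mw).\qquad\square$$

Fix $\bar\alpha$, and let $Q_{a+1}$ be the quantifier opposite to $Q_a$. For $0\le i\le a$, consider the subset of $\mathbf R^{\ell+n_1+\dots+n_i}$ defined by deleting the first $i$ blocks from $\Phi(\bar\alpha,\tilde y)$. Let $X_i$ be this set if $Q_{i+1}=\exists$, and its complement otherwise. Then $X_0$ is $X_{\bar\alpha}$ or its complement, and
$$X_i=\{x:\exists z\ (x,z)\notin X_{i+1}\}\qquad(i<a).\tag{4}$$

**Theorem 7.** Let $K\subseteq X_i$ be compact, and let $K'$ be a compact set disjoint from $X_i$. If $i=a$, assume that $K'$ is finite. Then some $g\in\mathcal G_i(r_i)$ is positive on $K$ and negative on $K'$.

*Proof.* We use downward induction on $i$.

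Let $i=a$. Write the complement of $X_a$, using only $\wedge$ and $\vee$, in terms of conditions $\varphi>0$ and $\varphi\ge0$ with $\varphi=\pm\tau_j(\bar\alpha,\cdot)$. Let $\delta>0$ be smaller than every nonzero value of every $|\varphi|$ on $K'$. Replace $\varphi>0$ by $\varphi-\delta$, replace $\varphi\ge0$ by $\varphi$, and replace $\wedge,\vee$ by $\min,\max$. We obtain $f\in\mathcal G_a(1)$ with $f\ge0$ on $K'$ and $f<0$ on $X_a$. Since $K$ is compact, $g=-f-\varepsilon$ works for small $\varepsilon>0$.

Now let $i<a$, and put $m=\ell+n_1+\dots+n_i$ and $n=n_{i+1}$. Let $\mathcal H$ be the set of all $g\in\mathcal G_i(1)$ that are negative on $K'$.

*Step 1. For every finite $F\subseteq K$, some member of $\mathcal H$ is positive on $F$.*

For $x\in F$ choose $z_x$ with $(x,z_x)\notin X_{i+1}$, and choose $R>0$ with all $z_x\in[-R,R]^n$. By (4), the compact set $K'\times[-R,R]^n$ lies in $X_{i+1}$. By induction, some $h\in\mathcal G_{i+1}(r_{i+1})$ is positive on it and negative at the finitely many points $(x,z_x)$. Take
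$$g(x)=\max_{z\in[-1,1]^n}\big(-h(x,Rz)\big).$$

*Step 2. The maximum of some $m+1$ members of $\mathcal H$ is positive on all of $K$.*

Suppose not. Then any $m+1$ or fewer of the closed sets
$$E_g=\{x\in K:g(x)\le0\},\qquad g\in\mathcal H,$$
have a common point. By Lemmas 5 and 6, any $v$ of them have $O(v^m)$ cells in their Venn diagram. Let $p$ be the integer given by Theorem 2.

For each $g$, the tuples in $K^p$ with an entry in $E_g$ form a closed set. By Theorem 2 these closed sets have the finite intersection property. Since $K^p$ is compact, one finite subset of $K$ meets every $E_g$. This contradicts Step 1.

The maximum in Step 2 is negative on $K'$. It lies in $\mathcal G_i(N)$, because $m+1\le N$. $\square$

### 2.5 The estimates for $\mathcal C_\Phi$

**Theorem 8.** The family $\mathcal C_\Phi$ cuts out at most $2^\ell\Gamma\sum_{e\le\ell}\binom ve$ subsets of any $v$ points, and
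$$\text{VC-dim}(\mathcal C_\Phi)\le2\log B+20N\log(sN).$$

*Proof.* Given $\bar\alpha_1,\dots,\bar\alpha_v$, choose a finite set $F\subseteq\mathbf R^\ell$ of parameters that realizes every subset cut out. For each $j$, Theorem 7 gives $g_j\in\mathcal G_0(N)$ whose sign on $F$ determines membership in $X_{\bar\alpha_j}$. Since $\ell N\le N^2$, Lemmas 6 and 5 give the first claim.

With $x=\sqrt2-1$ we have $\sum_{e\le\ell}\binom ve\le x^{-\ell}(1+x)^v\le4^\ell2^{v/2}$. So if the points are shattered, then $2^{v/2}\le8^\ell\Gamma$, that is,
$$v\le2\log B+6\ell+4N\log(9sN^3).$$
Now use $6\ell\le3N$ and $\log N\ge2$. $\square$

*Corollary* (cf. [W99]). $M$ is o-minimal.

*Proof.* Let $\ell=1$, and suppose that $y_1<\dots<y_{2p}$ lie alternately inside and outside $X_0$. Theorem 7 gives $g\in\mathcal G_0(N)$ that alternates in sign at these points. After rescaling, $\{g\ge0\}\subseteq\mathbf T^1$ has at least $p$ components, so $p\le\Gamma$ by Lemma 5. Hence $X_{\bar\alpha}$ is a finite union of points and intervals. $\square$

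**Theorem 9.** For every $\bar\alpha$, the sum of the (singular) Betti numbers of $X_{\bar\alpha}$ is at most $\Gamma=(9sN^3)^{2N}B$.

*Proof.* By the Corollary we can take $K\subseteq X_{\bar\alpha}\subseteq U$ as in Theorem 1. Choose a cube $C=[-R,R]^\ell$ containing $K$. By Theorem 7 there is a function $f$, with $f$ or $-f$ in $\mathcal G_0(N)$, that is positive on $K$ and negative on $C\setminus U$.

Put $Y=\{y\in C:f(y)\ge0\}$, so that $K\subseteq Y\subseteq U$. By (H4), the sum in question is at most $b(Y)$. After rescaling, $Y$ is a retract of its preimage in $\mathbf T^\ell$, through the section $u_j'=\sqrt{1-u_j^2}$. So $b(Y)\le\Gamma$ by Lemma 5. $\square$

### 2.6 Exponentiation and Pfaffian functions

A *Pfaffian chain* of length $q$ is a sequence of analytic functions $f_1,\dots,f_q$ on $\mathbf R^D$ in which every $\partial f_i/\partial x_j$ is a polynomial in $x,f_1,\dots,f_i$. A *Pfaffian function* is a polynomial in $x,f_1,\dots,f_q$. We say that it has degree $d\ge1$ if all these polynomials have degree at most $d$. Pfaffian functions are closed under composition, and they include $e^x$ and the sigmoid $\sigma(x)=1/(1+e^{-x})$.

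**Theorem 10** (Khovanskii [K91]; see [LN26, Theorem 1.1]). A system of $D$ Pfaffian equations on $\mathbf R^D$, of degree $d$ and with a common chain of length $p$, has at most $2^{p(p-1)/2}(2dD)^{D+p}$ nondegenerate solutions.

Suppose that the $\tau_j$ have degree $d$ and a common chain of length $q$. The partial derivatives of the functions in 2.1 then have degree $5d$ and a common chain of length $tq$. So our standing assumption holds whenever the primitives are Pfaffian, and
$$\log B\le2(qN')^2+(4N+2qN')\log(40dN).$$
Theorems 8 and 9 now give the following.

**Theorem 11.** Let the terms of the formula (1) be Pfaffian of degree $d$, with a common chain of length $q$. Then
$$\text{VC-dim}(\mathcal C_\Phi)\le4(qN')^2+(8N+4qN')\log(40dN)+20N\log(sN),$$
and the sum of the Betti numbers of every $X_{\bar\alpha}$ is at most
$$2^{2(qN')^2}(40dN)^{4N+2qN'}(9sN^3)^{2N}.$$

*Notes:*

(a) Neither bound depends on the number $k$ of inputs.

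(b) A formula of the real exponential field with $L$ symbols has $q,s\le L$, $d\le L^2$ and $N\le(L+1)2^L$. So its VC dimension is $2^{O(L)}$ and its Betti numbers are $2^{2^{O(L)}}$, however many alternations it has. With $a$ blocks the bounds are $L^{O(a)}$ and $2^{L^{O(a)}}$.

(c) The setting of [MV26], where the variables range over $[-1,1]$ and the functions are Pfaffian only near the cube, is also covered, for any number of blocks. Substitute $x=2t/(1+t^2)$ in each variable. This adds one function $1/(1+t^2)$ per variable to the chain and replaces $d$ by $O(d)$. The original set is a retract of its preimage.

### 2.7 Sparse formulas with quantifiers

Let the $\tau_j$ be polynomials of arbitrary degree, with at most $\mu$ monomials altogether in the $n=\ell+n_1+\dots+n_a$ variables other than $\bar v$. Replace their coefficients by new input variables. This cannot decrease the VC dimension.

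For each of the $n$ variables $x_j$, introduce $\eta_j$ and $w_j$, subject to $\eta_j^3=\eta_j$ and $x_j=\eta_je^{w_j}$. A monomial $\prod x_j^{e_j}$ becomes $\exp(\sum e_jw_j)$ times a monomial of degree at most 2 in each $\eta_j$. Such $\eta_j,w_j$ always exist, and the truth of $\Psi$ does not depend on their choice. So they can join the last block, whichever quantifier it has.

Theorem 11 applies with $q=\mu+n$, $d=2n+2$, $s+2n$ terms, and a last block of size $n_a+2n$. For fixed $a$, the VC dimension is therefore polynomial in $\mu$, $n$ and $\log s$, *independently of the degrees*.

### 2.8 A lower bound

The product of the block sizes cannot be avoided. The construction combines the repeated composition of [DH88] with bit extraction as in [GJ95].

**Theorem 12.** Let all $n_i\ge4$. There is a formula (1), whose terms are $O(n_1+\dots+n_a)$ polynomials of degree at most 4, with
$$\text{VC-dim}(\mathcal C_\Phi)\ge\ell\prod_{i\le a}(n_i-3)\ge\frac{N}{2\cdot5^a}.$$

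*Proof.* Put $k_i=n_i-3$, $L_i=k_{i+1}\cdots k_a$ and $\theta(u)=2u^2-1$. Let $\theta_a(u,c)$ be $\theta(u)$ if $c\ge1$, and $u$ otherwise. Define $\theta_{i-1}(u,c)=u_{k_i}$, where
$$u_0=u,\qquad u_j=\theta_i(u_{j-1},c_j),\qquad c_j=c-(j-1)L_i\qquad(1\le j\le k_i).\tag{5}$$
By induction, for integer $c$ the map $\theta_i(\cdot,c)$ is $\theta$ iterated $\min(\max(c,0),L_i)$ times.

Let $C_i$ be the statement that $u_1,\dots,u_{k_i}$ satisfy (5). Then $C_a$ is quantifier-free, and
$$\theta_{i-1}(u,c)\ne u'\iff\exists u_1\cdots u_{k_i}\,(u_{k_i}\ne u'\wedge C_i).$$
For $i<a$,
$$C_i\iff\neg\exists w,w',c'\Big(\bigvee_j(w,w',c')=(u_{j-1},u_j,c_j)\ \wedge\ \theta_i(w,c')\ne w'\Big).$$
Substitute these equivalences into each other. The three variables $w,w',c'$ merge with the next $k_{i+1}$ into one block of size $n_{i+1}$. Hence the formula
$$\exists u_1\cdots u_{k_1}(u_{k_1}>0\wedge C_1),\qquad\text{with }u=v_1y_1+\dots+v_\ell y_\ell,$$
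has the required form once its first block is padded. We regard $c$ as a further input. The formula says that $\theta_0(u,c)>0$.

Every point of $(-1,1)$ has a positive and a negative preimage under $\theta$ in $(-1,1)$. So the signs of the first $L_0$ iterates of each $y_j$ can be prescribed freely. The $\ell L_0$ inputs in which $\bar v$ is a standard basis vector and $c\in\{1,\dots,L_0\}$ are therefore shattered. $\square$

For $\ell=1$, $v_1=1$ and $c=L_0$, the set defined has more than $2^{L_0-1}$ components. Taking all $n_i=5$ shows that the single and double exponentials in Note (b) are both necessary.

## 3 Application to sigmoidal networks with optimization nodes

An architecture of *order 0* is a directed acyclic graph with input nodes and $\ell$ weights. Each other node evaluates a polynomial of degree at most $d$ in the weights and the values of its predecessors. It outputs the result, or its sigmoid, or its sign.

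An architecture of *order $h$* may also contain *optimization nodes*. Such a node carries an architecture of order $h-1$ with two outputs $F(x,w)$ and $G(x,w)$. Here $x$ lists the weights and the values of the predecessors, and $w\in\mathbf R^p$ is free. The node outputs one of the following:

a) $\inf\{F(x,w):G(x,w)\ge0\}$;

b) a specified coordinate of the lexicographically least minimizer.

It outputs 0 if the requested real number does not exist. We assume no convexity, no uniqueness of minimizers, and no bound on any variable.

The *size* $S\ge2$ counts all weights and nodes, including those inside optimization nodes. An input is accepted if a designated output is positive.

**Theorem 13.** For each $h$ there is a constant $c(h)$ such that every architecture of order $h$ and size $S$ has VC dimension at most $S^{c(h)}\log(2d)$.

*Proof.* To define the graph of the function computed, quantify existentially over the values before and after activation at all nodes, and take the conjunction of the conditions at the nodes. For an ordinary node the condition is quantifier-free, with at most one sigmoid, applied to a variable.

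For an optimization node, the condition is one of two fixed first-order expressions in the graph of $(F,G)$, the order of $\mathbf R$, and the lexicographic order of $\mathbf R^p$. It uses a bounded number of copies of that graph, a bounded number of further blocks, and $O(p+1)$ further variables and terms.

A conjunction of prenex formulas is made prenex by merging corresponding blocks. By induction on $h$, acceptance is defined by a formula with $O(h+1)$ blocks and $2^{O(h+1)}S$ variables, terms and sigmoids. Since $\sigma'=\sigma(1-\sigma)$, its terms are Pfaffian of degree $\max(d,2)$. Apply Theorem 11. $\square$

For order 0 with $m$ nodes, the formula has $a=1$, $q\le m$ and $n_1\le2m$. Theorem 11 then gives the dominant term $O((m\ell)^2)$ of [KM95].

### 3.1 Pseudo-dimension

The pseudo-dimension of a class of functions is the VC dimension of the condition "output $<t$", with $t$ as a further input. So the proof of Theorem 13 bounds it too.

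### 3.2 Tuning hyperparameters

Let $\bar v$ be a data set, $\tilde y\in\mathbf R^\ell$ a vector of hyperparameters, and $w\in\mathbf R^W$ a vector of weights. Let the training loss $T(\bar v,\tilde y,w)$ and the validation loss $V(\bar v,\tilde y,w)$ be Pfaffian of degree $d$, with a common chain of length $q$. For a standard network with $m$ sigmoids, $n$ data points, squared loss and a polynomial regularizer of bounded degree, we can take $q=mn$ and $d=O(m)$.

The performance of $\tilde y$ on $\bar v$ is the infimum of $V$ over the global minimizers of $T$. It is less than $t$ exactly when
$$\exists w\,\forall w'\ \big(V(\bar v,\tilde y,w)<t\ \wedge\ T(\bar v,\tilde y,w)\le T(\bar v,\tilde y,w')\big).$$
By Theorem 11, the class of performance functions has pseudo-dimension
$$O\big((q\ell W)^2+\ell W(W+q)\log(2d\ell W)\big).$$
Polynomial bounds for piecewise polynomial losses were obtained in [LNN26].
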